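# A SHORT PROOF OF SECOND-ORDER SUFFICIENCY FOR THE OPTIMAL CONTROL OF NAVIER-STOKES EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short direct proof of the theorem of Tröltzsch and Wachsmuth on second-order sufficient conditions for velocity tracking with box constraints and a positive quadratic control cost. It covers the steady-state equations in dimensions two to four, under their smallness assumption or just coercivity of the linearization at the reference state, and the instationary equations in dimension two. The first- and second-order conditions are shown to imply quadratic growth in $L^2$ on an $L^1$-neighborhood of the reference control. This contains the original statement for all of its exponents. The argument uses neither compactness nor derivatives of the control-to-state mapping.

**Key words.** Optimal control, Navier-Stokes equations, box constraints, second-order sufficient conditions, quadratic growth

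**AMS subject classifications.** Primary 49K20, Secondary 49K27, 76D55

## 1. Introduction

In this paper, we revisit the main result of Tröltzsch and Wachsmuth [12, Theorems 3.16 and 4.12]. Let a control $\bar u$ satisfy the first-order conditions. Suppose that the second derivative of the Lagrange function is coercive in $L^q$ on the feasible directions that vanish where the constraints are strongly active. Their theorem says that the objective then grows quadratically in $L^q$ on an $L^s$-neighborhood of $\bar u$. The exponents are coupled by the inequality $|u|_q^2\le |u|_1|u|_s$, and the steady-state problem requires small data.

Two methods of proof are known to us. The direct method of [12] uses the strongly active sets of Dontchev, Hager, Poore and Yang [7]. It splits the control increment along these sets and expands the second derivative into five terms. The errors are absorbed by repeated use of Young's inequality and two restrictions on the radius.

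The indirect method is found in Bonnans [1] and, in abstract form, in Casas and Tröltzsch [5]. For flow problems, see [12, Section 3.4], Casas, Mateos and Raymond [4], Casas and Chrysafinos [2], and Vexler and Wagner [13]. One normalizes a sequence that violates the growth estimate, shows that its weak limit is a critical direction, and passes to the limit in the second derivative by compactness. To obtain the above theorem in this way, one must also approximate critical directions by feasible ones. The outcome is an $L^2$-neighborhood, so the exponents $s<2$ admitted in [12] need a further argument.

Our proof rests on one observation. Let $h=u-\bar u$, let $k$ be its part on the strongly active sets, and let $\frac\gamma2|u|_2^2$ be the control cost. Either the objective increases by at least $\frac\gamma4|h|_2^2$, or

$$\varepsilon|k|_1+\frac\gamma4|h|_2^2\le c\,|h|_1|h|_2 .$$

This single inequality shows both that the $L^1$- and $L^2$-norms of $h$ are comparable and that $|k|_1$ is of second order. Hence $k$ can be dropped, and the second-order condition applies to what remains. There are no exponents to balance, no mixed terms to absorb, and no weak limits. All estimates of the states that we need are proved below from textbook facts, and no result of [12] is used.

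Several ingredients are borrowed. The splitting of $h$, the first-order bound by $\varepsilon|k|_1$, and the use of $L^{4/3}$-estimates with interpolation come from [12]. So does the exact second-order expansion, for which that paper refers to Hinze [9]. Treating separately the directions with a large first-order term goes back to Maurer and Zowe [10]. Casas and Mateos [3] combine this idea with the splitting in a direct proof, with three cases, for semilinear parabolic problems without quadratic control cost. The role of that cost in comparing different notions of local minimum is studied in [6]. What we have not seen elsewhere is the alternative displayed above, which keeps the control cost in the case distinction and reduces every quantity to a power of $|h|_1$.

## 2. The optimal control problems

Throughout, $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain with boundary $\Gamma$, and $\nu,\gamma>0$. We write $|\cdot|_p$ for the norm of $L^p(\Omega)^n$ and $(\cdot,\cdot)_2$ for the scalar product of $L^2(\Omega)^n$.

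**2.1. The steady-state problem.** Let $2\le n\le4$ and $y_d\in L^2(\Omega)^n$. The functional

$$J(y,u)=\frac12|y-y_d|_2^2+\frac\gamma2|u|_2^2 \tag{2.1}$$

is to be minimized subject to

$$-\nu\Delta y+(y\cdot\nabla)y+\nabla p=u,\quad \operatorname{div}y=0\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma, \tag{2.2}$$

and

$$u\in U_{ad}=\{u\in L^2(\Omega)^n:\ u_{a,i}\le u_i\le u_{b,i}\ \text{a.e.},\ i=1,\dots,n\}.$$

The bounds need only be measurable. In [12] they belong to $L^s$, and for $s<2$ controls outside $L^2$ are admitted as well. These have $J=+\infty$, so omitting them loses nothing. The first factor $\frac12$ in (2.1) is not printed in [12, (2.1)], but it is the one used in the optimality conditions there. Its value plays no role in our proof.

**2.2. The instationary problem.** Let $n=2$, $0<T<\infty$, and $Q=\Omega\times(0,T)$. We write $\|\cdot\|_p$ for the norm of $L^p(Q)^2$ and $(\cdot,\cdot)_Q$ for the scalar product of $L^2(Q)^2$. Given $y_T\in L^2(\Omega)^2$ and $y_Q\in L^2(Q)^2$, the functional is

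$$J(y,u)=\frac12|y(T)-y_T|_2^2+\frac12\|y-y_Q\|_2^2+\frac\gamma2\|u\|_2^2, \tag{2.3}$$

and the state equation is

$$y_t-\nu\Delta y+(y\cdot\nabla)y+\nabla p=u,\quad\operatorname{div}y=0\ \text{ in }Q,\qquad y|_\Gamma=0,\quad y(0)=y_0. \tag{2.4}$$

The initial value belongs to the space $H$ of Section 4.1. The set $U_{ad}$ is defined as before, with $Q$ in place of $\Omega$.

In both problems, $(\bar y,\bar u)$ will be a fixed reference pair. The generic constant $c>0$ may depend on the data, on this pair, on its adjoint state, and on the constants in the hypotheses. It never depends on the competing pair $(y,u)$ or on test directions.

## 3. Optimality conditions in the steady-state case

**3.1. The state equation.** Let $V=\{v\in H_0^1(\Omega)^n:\operatorname{div}v=0\}$, with scalar product $(y,v)_V=\int_\Omega\nabla y:\nabla v\,dx$ and norm $|\cdot|_V$. The pairing of $V'$ and $V$ is $\langle\cdot,\cdot\rangle$. Let $N_p$ be the norm of the imbedding $H_0^1(\Omega)^n\subset L^p(\Omega)^n$. Since $n\le4$, the number $N_4$ is finite.

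Put $b(v_1,v_2,v_3)=\int_\Omega (v_1\cdot\nabla)v_2\cdot v_3\,dx$. Integration by parts and Hölder's inequality give, for $v_1,v_2,v_3\in V$,

$$b(v_1,v_2,v_3)=-b(v_1,v_3,v_2),\qquad |b(v_1,v_2,v_3)|\le C_n|v_1|_4|v_2|_V|v_3|_4, \tag{3.1}$$

see [11, Chapter II, §1]. In particular, $b(v_1,v_2,v_2)=0$. Hölder's inequality applied to $|f|^{2/3}\cdot|f|^{2/3}$, with exponents $3/2$ and $3$, gives

$$|f|_{4/3}^2\le|f|_1|f|_2. \tag{3.2}$$

Define

$$\langle Ay,v\rangle=(y,v)_V,\qquad \langle B(y),v\rangle=b(y,y,v),\qquad \langle B'(y)z,v\rangle=b(y,z,v)+b(z,y,v).$$

A pair $(y,u)\in V\times U_{ad}$ is *admissible* if it satisfies the weak form $\nu Ay+B(y)=u$ of (2.2). Fix an admissible pair $(\bar y,\bar u)$, and set

$$\mathcal A=\nu A+B'(\bar y):V\to V'.$$

We assume the following throughout Section 3.

**(A)** *There is $\kappa>0$ such that $\langle\mathcal Av,v\rangle\ge\kappa|v|_V^2$ for all $v\in V$.*

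The smallness condition of [12] implies (A), as we check in Corollary 3.5.

For any admissible pair $(y,u)$, we write

$$w=y-\bar y,\qquad h=u-\bar u.$$

Subtraction of the two state equations gives

$$\mathcal Aw+B(w)=h. \tag{3.3}$$

**Lemma 3.1.** *For each $g\in L^2(\Omega)^n$, the equation $\mathcal Az=g$ has exactly one solution $z\in V$. For every admissible pair,*

$$|w|_V\le c\,|h|_{4/3},\qquad |w-z|_V\le c\left(|h-g|_{4/3}+|w|_V^2\right). \tag{3.4}$$

*Proof.* The Lax-Milgram lemma gives $z$. Testing (3.3) with $w$ yields

$$\kappa|w|_V^2\le(h,w)_2\le N_4|h|_{4/3}|w|_V .$$

The difference $r=w-z$ solves $\mathcal Ar=h-g-B(w)$. Testing with $r$ and using (3.1), we get

$$\kappa|r|_V^2\le c\left(|h-g|_{4/3}+|w|_V^2\right)|r|_V. \qquad ∎$$

**3.2. First-order conditions.** These conditions are a hypothesis of the theorem, so we only have to state them.

**Definition 3.2.** *The pair $(\bar y,\bar u)$ satisfies the first-order conditions with adjoint state $\bar\lambda\in V$ if*

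$$\langle\mathcal Av,\bar\lambda\rangle=(\bar y-y_d,v)_2\quad\forall v\in V, \tag{3.5}$$

*and if $d:=\gamma\bar u+\bar\lambda$ satisfies*

$$(d,u-\bar u)_2\ge0\quad\forall u\in U_{ad}. \tag{3.6}$$

We introduce the quadratic form

$$P(z)=\frac12|z|_2^2-b(z,z,\bar\lambda).$$

By (3.1), it comes from a bounded bilinear form on $V$. Therefore

$$|P(z_1)-P(z_2)|\le c\left(|z_1|_V+|z_2|_V\right)|z_1-z_2|_V,\qquad P(0)=0. \tag{3.7}$$

**Lemma 3.3.** *Under the first-order conditions, every admissible pair satisfies $d_ih_i\ge0$ a.e. for $i=1,\dots,n$, and*

$$J(y,u)-J(\bar y,\bar u)=(d,h)_2+\frac\gamma2|h|_2^2+P(w). \tag{3.8}$$

*Proof.* Replace $\bar u_i$ by $u_i$ on the set $\{d_ih_i<0\}$. The resulting control lies in $U_{ad}$, so (3.6) forces this set to have measure zero.

Expanding the squares in (2.1), we find

$$J(y,u)-J(\bar y,\bar u)=(\bar y-y_d,w)_2+\frac12|w|_2^2+\gamma(\bar u,h)_2+\frac\gamma2|h|_2^2 .$$

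By (3.5) and (3.3), the first term on the right equals $(h,\bar\lambda)_2-b(w,w,\bar\lambda)$. ∎

**3.3. The second-order sufficient condition.** For $\varepsilon>0$, the *strongly active sets* are

$$\Omega_{\varepsilon,i}=\{x\in\Omega:|d_i(x)|>\varepsilon\},\qquad i=1,\dots,n.$$

The Lagrange function is $J(y,u)-\langle\nu Ay+B(y)-u,\bar\lambda\rangle$. Its second derivative with respect to $(y,u)$, in the direction $(z,g)$, is $\gamma|g|_2^2+2P(z)$. For $1\le q\le2$, the condition of [12] thus takes the following form.

**(SSC$_q$)** *There are $\varepsilon,\delta>0$ such that*

$$\gamma|g|_2^2+2P(z)\ge\delta|g|_q^2$$

*whenever $\bar u+g\in U_{ad}$, $g_i=0$ on $\Omega_{\varepsilon,i}$ for all $i$, and $z\in V$ solves $\mathcal Az=g$.*

Since $\Omega$ is bounded, each of these conditions implies (SSC$_1$).

**Theorem 3.4.** *Let the admissible pair $(\bar y,\bar u)$ satisfy (A), the first-order conditions, and (SSC$_1$). Then there are $\alpha,\rho>0$ such that*

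$$J(y,u)\ge J(\bar y,\bar u)+\alpha|u-\bar u|_2^2$$

*for every admissible pair with $|u-\bar u|_1\le\rho$.*

*Proof.* Let $(y,u)$ be admissible with $\tau:=|h|_1\le1$, and put $\Delta J=J(y,u)-J(\bar y,\bar u)$. Split $h=g+k$, where $k_i=h_i$ on $\Omega_{\varepsilon,i}$ and $k_i=0$ elsewhere. At each point, $\bar u_i+g_i$ equals $\bar u_i$ or $u_i$. Hence (SSC$_1$) applies to $g$ and $z=\mathcal A^{-1}g$. Also, $|g|_2\le|h|_2$ and $|k|_2\le|h|_2$.

By Lemma 3.3, we have $(d,h)_2=\sum_i\int_\Omega|d_i||h_i|\,dx\ge\varepsilon|k|_1$, and so

$$\Delta J\ge\varepsilon|k|_1+\frac\gamma2|h|_2^2+P(w). \tag{3.9}$$

If $\Delta J\ge\frac\gamma4|h|_2^2$, the claim holds with any $\alpha\le\gamma/4$. Otherwise (3.9), (3.7), (3.4), and (3.2) give

$$\varepsilon|k|_1+\frac\gamma4|h|_2^2\le -P(w)\le c\,|w|_V^2\le c\,\tau|h|_2 .$$

From this chain we read off, in turn,

$$|h|_2\le c_0\tau,\qquad |w|_V\le c\,\tau,\qquad |k|_1\le c\,\tau^2 . \tag{3.10}$$

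Now (3.2) gives $|k|_{4/3}\le c\,\tau^{3/2}$. Hence $|w-z|_V\le c\,\tau^{3/2}$ by (3.4), and $|P(w)-P(z)|\le c\,\tau^{5/2}$ by (3.7). Moreover, $|g|_1^2\ge(\tau-|k|_1)^2\ge\tau^2-c\,\tau^3$. We return to (3.9) and apply (SSC$_1$):

$$\Delta J\ \ge\ \frac\gamma2|g|_2^2+P(z)-c\,\tau^{5/2}\ \ge\ \frac\delta2|g|_1^2-c\,\tau^{5/2}\ \ge\ \frac\delta2\tau^2-c_1\tau^{5/2}.$$

Choose $\rho\in(0,1]$ with $c_1\rho^{1/2}\le\delta/4$. For $\tau\le\rho$, it follows from (3.10) that

$$\Delta J\ge\frac\delta4\tau^2\ge\frac{\delta}{4c_0^2}|h|_2^2 .$$

Thus $\alpha=\min\{\gamma/4,\ \delta/(4c_0^2)\}$ serves in both cases. ∎

**Corollary 3.5.** *Let $1\le q\le2$, $1/q+1/q'=1$, and $1\le s\le\infty$. In place of (A), assume that $N_{q'}$ and $\mathcal M_q=\sup_{u\in U_{ad}}|u|_q$ are finite and that*

$$2C_nN_{q'}N_4^2\,\mathcal M_q\le\nu^2. \tag{3.11}$$

*If the admissible pair $(\bar y,\bar u)$ satisfies the first-order conditions and (SSC$_q$), then there are $\alpha,\rho>0$ such that*

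$$J(y,u)\ge J(\bar y,\bar u)+\alpha|u-\bar u|_q^2$$

*for every admissible pair with $|u-\bar u|_s\le\rho$.*

*Proof.* Testing the equation for $\bar y$ with $\bar y$ gives $|\bar y|_V\le N_{q'}\mathcal M_q/\nu$. By (3.1) and (3.11),

$$\langle\mathcal Av,v\rangle=\nu|v|_V^2+b(v,\bar y,v)\ge\left(\nu-C_nN_4^2|\bar y|_V\right)|v|_V^2\ge\frac\nu2|v|_V^2 .$$

So (A) holds, and Theorem 3.4 applies. It remains to use $|h|_1\le c|h|_s$ and $|h|_q\le c|h|_2$. ∎

This contains [12, Theorem 3.16]. Indeed, Assumption (A2) of that paper gives (3.11). Its Assumption (A1) requires $q,s\ge1$, $N_{q'}<\infty$, and $|u|_q^2\le|u|_1|u|_s$. The last inequality forces $q\le2$, as one sees from characteristic functions of small sets.

**Remark 3.6.** Under (A), the conditions (SSC$_q$), $1\le q\le2$, are all equivalent. Taking $(y,u)=(\bar y,\bar u)$ in (3.4) gives $|z|_V\le c|g|_{4/3}$, and hence

$$\gamma|g|_2^2+2P(z)\ge\gamma|g|_2^2-c|g|_1|g|_2\ge\frac\gamma2|g|_2^2-c|g|_1^2 .$$

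Adding a multiple of the inequality in (SSC$_1$) yields (SSC$_2$). The further equivalence with strict positivity on the critical cone [12, Theorem 3.19] is a separate result, which we neither use nor reprove.

## 4. The instationary case

We now establish Lemmas 3.1 and 3.3 for problem (2.3)–(2.4), where $n=2$. Gronwall's lemma takes the place of (A). No smallness of the data and no bound on $U_{ad}$ are needed.

**4.1. Notation and preliminaries.** Let $H$ be the closure of $V$ in $L^2(\Omega)^2$. We abbreviate $L^p(0,T;X)$ by $L^p(X)$ and put

$$W=\{v\in L^2(V):v_t\in L^2(V')\},\qquad W_0=\{v\in W:v(0)=0\},$$

with the norm $\|v\|_W=\|v\|_{L^2(V)}+\|v_t\|_{L^2(V')}$. We use four textbook facts.

(i) The space $W$ is continuously imbedded in $C([0,T];H)$. For $v\in W$, the function $|v(\cdot)|_2^2$ is absolutely continuous with derivative $2\langle v_t,v\rangle$ [11, Lemma III.1.2].

(ii) Ladyzhenskaya's inequality $|v|_4^2\le c|v|_2|v|_V$ holds on $V$ [11, Lemma III.3.3].

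(iii) The linear Stokes problem is well posed, that is, $\partial_t+\nu A:W_0\to L^2(V')$ is an isomorphism [11, Theorem III.1.1].

(iv) (Method of continuity.) Let $L_0,L_1$ be bounded linear operators between two Banach spaces. Suppose that $\|v\|\le c\|((1-\theta)L_0+\theta L_1)v\|$ for all $v$ and all $\theta\in[0,1]$. If $L_0$ is onto, then so is $L_1$ [8, Theorem 5.2].

States will be measured in the energy norm

$$\|v\|_E^2=\max_{0\le t\le T}|v(t)|_2^2+\|v\|_{L^2(V)}^2 .$$

Squaring and integrating (ii) gives $\|v\|_4\le c\|v\|_E$. Both parts of (3.1) and Hölder's inequality then yield

$$\int_0^T|b(v_1,v_2,\varphi)|\,dt\le c\,\|v_1\|_E\|v_2\|_E\|\varphi\|_{L^2(V)}\qquad\forall v_1,v_2\in W,\ \varphi\in L^2(V). \tag{4.1}$$

**4.2. The state equation.** A pair $(y,u)\in W\times U_{ad}$ is *admissible* if

$$y_t+\nu Ay+B(y)=u,\qquad y(0)=y_0.$$

Every control has exactly one such state [11, Theorems III.3.1 and III.3.2], although the proof below does not use this. Fix an admissible pair $(\bar y,\bar u)$, and now set

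$$\mathcal A=\partial_t+\nu A+B'(\bar y):W_0\to L^2(V').$$

This operator is bounded by (4.1) and (i). For any admissible pair, $w=y-\bar y\in W_0$ and $h=u-\bar u$ again satisfy $\mathcal Aw+B(w)=h$.

**Lemma 4.1.** *For each $g\in L^2(Q)^2$, the equation $\mathcal Az=g$ has exactly one solution $z\in W_0$. For every admissible pair,*

$$\|w\|_E\le c\,\|h\|_{4/3},\qquad\|w-z\|_E\le c\left(\|h-g\|_{4/3}+\|w\|_E^2\right). \tag{4.2}$$

*Proof.* Let $\mathcal A_\theta=\partial_t+\nu A+\theta B'(\bar y)$ for $0\le\theta\le1$, and let $v\in W_0$. By (3.1) and (ii),

$$|b(v,\bar y,v)|\le c|\bar y|_V|v|_2|v|_V\le\frac\nu2|v|_V^2+c|\bar y|_V^2|v|_2^2 .$$

Since $b(\bar y,v,v)=0$, it follows from (i) that

$$\frac d{dt}|v|_2^2+\nu|v|_V^2\le c|\bar y|_V^2|v|_2^2+2|\langle\mathcal A_\theta v,v\rangle|\qquad\text{a.e. in }(0,T).$$

The function $|\bar y|_V^2$ is integrable, and $v(0)=0$. Gronwall's lemma therefore gives, with $c$ independent of $\theta$,

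$$\|v\|_E^2\le c\int_0^T|\langle\mathcal A_\theta v,v\rangle|\,dt. \tag{4.3}$$

In particular, $\|v\|_E\le c\|\mathcal A_\theta v\|_{L^2(V')}$. From $v_t=\mathcal A_\theta v-\nu Av-\theta B'(\bar y)v$ and (4.1), the same bound follows for $\|v\|_W$. By (iii) and (iv), the operator $\mathcal A=\mathcal A_1$ is bijective.

Now apply (4.3) with $\theta=1$ to $w$ and to $r=w-z$. We have $\langle\mathcal Aw,w\rangle=(h,w)_2$ and $\mathcal Ar=h-g-B(w)$. Hölder's inequality and (4.1) give

$$\|w\|_E^2\le c\,\|h\|_{4/3}\|w\|_E,\qquad\|r\|_E^2\le c\left(\|h-g\|_{4/3}+\|w\|_E^2\right)\|r\|_E. \qquad ∎$$

**4.3. First-order conditions.** As in [12], these require an adjoint state $\bar\lambda\in L^2(V)$ with $\bar\lambda_t\in L^{4/3}(V')$ such that

$$-\bar\lambda_t+\nu A\bar\lambda+B'(\bar y)^*\bar\lambda=\bar y-y_Q,\qquad\bar\lambda(T)=\bar y(T)-y_T, \tag{4.4}$$

both equations being understood in $V'$. They also require that $d:=\gamma\bar u+\bar\lambda$ satisfy $(d,u-\bar u)_Q\ge0$ for all $u\in U_{ad}$.

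The quadratic form is now

$$P(z)=\frac12|z(T)|_2^2+\frac12\|z\|_2^2-\int_0^Tb(z,z,\bar\lambda)\,dt .$$

By (4.1), it satisfies

$$|P(z_1)-P(z_2)|\le c\left(\|z_1\|_E+\|z_2\|_E\right)\|z_1-z_2\|_E,\qquad P(0)=0. \tag{4.5}$$

**Lemma 4.2.** *Under the first-order conditions, every admissible pair satisfies $d_ih_i\ge0$ a.e. in $Q$ for $i=1,2$, and*

$$J(y,u)-J(\bar y,\bar u)=(d,h)_Q+\frac\gamma2\|h\|_2^2+P(w). \tag{4.6}$$

*Proof.* The sign condition follows as in Lemma 3.3, by replacing $\bar u_i$ with $u_i$ on $\{d_ih_i<0\}$.

Let $v\in C^1([0,T];V)$ with $v(0)=0$. Testing (4.4) with $v$ and integrating by parts in time gives

$$\int_0^T\langle\mathcal Av,\bar\lambda\rangle\,dt=(\bar y(T)-y_T,v(T))_2+(\bar y-y_Q,v)_Q . \tag{4.7}$$

Such functions are dense in $W_0$: extend an element of $W_0$ by zero to $t<0$ and convolve it with mollifiers supported in $t>0$. Both sides of (4.7) are continuous on $W_0$, so (4.7) holds for $v=w$.

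Now expand the squares in (2.3). The terms linear in $w$ form the right-hand side of (4.7). Since $\mathcal Aw=h-B(w)$, they add up to $(h,\bar\lambda)_Q-\int_0^Tb(w,w,\bar\lambda)\,dt$. This proves (4.6). ∎

**4.4. The second-order sufficient condition.** Let $Q_{\varepsilon,i}=\{(x,t)\in Q:|d_i(x,t)|>\varepsilon\}$. The second derivative of the Lagrange function in the direction $(z,g)$ is $\gamma\|g\|_2^2+2P(z)$, and the condition of [12] becomes the following.

**(SSC$_q$)** *There are $\varepsilon,\delta>0$ such that*

$$\gamma\|g\|_2^2+2P(z)\ge\delta\|g\|_q^2$$

*whenever $\bar u+g\in U_{ad}$, $g_i=0$ on $Q_{\varepsilon,i}$ for $i=1,2$, and $z\in W_0$ solves $\mathcal Az=g$.*

**Theorem 4.3.** *Let $n=2$, and let the admissible pair $(\bar y,\bar u)$ satisfy the first-order conditions and (SSC$_q$) for some $q\in[1,2]$. Then there are $\alpha,\rho>0$ such that*

$$J(y,u)\ge J(\bar y,\bar u)+\alpha\|u-\bar u\|_2^2$$

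*for every admissible pair with $\|u-\bar u\|_1\le\rho$. Consequently, for each $s\in[1,\infty]$ there are $\alpha',\rho'>0$ such that*

$$J(y,u)\ge J(\bar y,\bar u)+\alpha'\|u-\bar u\|_q^2$$

*for every admissible pair with $\|u-\bar u\|_s\le\rho'$.*

*Proof.* Since $Q$ has finite measure, (SSC$_1$) holds. Apart from this condition, the proof of Theorem 3.4 uses only (3.2), Lemma 3.1, estimate (3.7), and Lemma 3.3. Inequality (3.2) holds on $Q$ as well. The other three are replaced by Lemma 4.1, estimate (4.5), and Lemma 4.2. That proof therefore applies word for word, with $Q$, $\|\cdot\|_p$, and $\|\cdot\|_E$ in place of $\Omega$, $|\cdot|_p$, and $|\cdot|_V$.

The second assertion follows from $\|h\|_1\le c\|h\|_s$ and $\|h\|_q\le c\|h\|_2$. ∎

All exponents allowed by Assumption (A3) of [12] satisfy $1\le q\le2$ and $s\ge1$. Hence Theorem 4.3 contains [12, Theorem 4.12].
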